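\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{\bf Pointwise convergence of partial least squares for function-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fAPLS algorithm fits a function-on-function regression with one polynomial shared by all response times and chosen to minimize a time-averaged error. We ask whether the resulting approximations converge at individual times. They do so at almost every time, for every identifiable square-integrable coefficient, and they can blow up on any prescribed null set, even for a continuous one. The positive answer comes from a maximal inequality which also covers ordinary partial least squares and conjugate gradients: if each eigendirection is charged its worst squared error over all iterations, the total is at most $4/3$ of the initial squared error. In the prediction norm no such constant exists, and the worst factor after $P$ steps has exact order $\ln P$. We also show that fAPLS is almost everywhere equiconvergent with principal component regression at dyadic thresholds, and that the sample estimator stays consistent when it is tuned separately at each time.
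\end{abstract}

\section{Introduction}\label{sec:intro}

A regression between two curves is often read at one point of the response at a time. The two data sets analysed by \citet{Zhou2020} illustrate this.
\begin{description}
\item[Tract profiles.] Anisotropy along one brain tract is regressed on anisotropy along another. Damage can be local, so the fit at a particular position matters.
\item[Gait cycles.] The knee angle is regressed on the hip angle. Interest may centre on one moment of the cycle, such as heel strike.
\end{description}

The function-on-function regression model is
$$
Y(t)=\mu_Y(t)+\int_0^1\{X(s)-\mu_X(s)\}\beta^*(s,t)\dd s+\varepsilon(t),\qquad t\in[0,1],
$$
with $\varepsilon$ centred and uncorrelated with $X$. Let $\Gamma$ be the covariance operator of $X$. It acts on functions of $(s,t)$ through their first argument, and $\|\cdot\|_2$ denotes the $L_2$ norm in one or two variables. \citet{Zhou2020} extended the alternative partial least squares (APLS) of \citet{DelaigleHall2012} to this model under the name fAPLS. Its $p$-component approximation to $\beta^*$ is
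$$
\beta_p=\arg\min\big\{\|\Gamma^{1/2}(\beta-\beta^*)\|_2^2:\ \beta\in{\rm span}(\Gamma\beta^*,\ldots,\Gamma^p\beta^*)\big\},\qquad \beta_0=0.
$$
The minimum, denoted by $D_p$, is the excess prediction error integrated over $t$.

Under the identifiability condition \ref{c:id} of the Appendix, $\beta^*=\sum_{j=1}^Nb_j$ with $N\leq\infty$, where $\Gamma b_j=\lambda_jb_j$, $\lambda_1>\lambda_2>\cdots>0$ and $w_j=\|b_j\|_2^2>0$. Then $\beta^*-\beta_p=Q_p(\Gamma)\beta^*$ for a polynomial $Q_p$ of degree $p$ with $Q_p(0)=1$. For $p>N$ we put $Q_p=Q_N$. For $a\geq0$, the error at time $t$ is
\begin{equation}\label{eq:Delta}
\Delta_{p,a}(t)=\|\Gamma^{a/2}(\beta_p-\beta^*)(\cdot,t)\|_2^2
=\sum_j\lambda_j^aQ_p(\lambda_j)^2\|b_j(\cdot,t)\|_2^2 .
\end{equation}
The case $a=0$ measures estimation and the case $a=1$ measures prediction of $Y(t)$.

\citet[Remark~1]{Zhou2020} distinguished this construction from running APLS at each $t$, which would give each time its own polynomial. In fAPLS the polynomial sees only the time averages $w_j$. A direction that matters at few times has small weight, and $Q_p(\lambda_j)$ may then be enormous. This raises our question: \emph{at which times $t$ does fAPLS converge?} The uniform results of \citet{Zhou2020} leave it open, because his condition (C6) assumes that $\|\beta_p-\beta^*\|_\infty\to0$.

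Much is known about convergence in norm, since $\beta_p$ is the $p$th conjugate gradient iterate for the equation $\Gamma\beta=\Gamma\beta^*$. \citet{HestenesStiefel1952} showed that $\|\beta_p-\beta^*\|_2$ decreases. Convergence and rates in Hilbert space are treated by \citet{NemirovskiiPolyak1984}, \citet{Hanke1995} and \citet{CarusoMichelangeli2022}. Statistical rates for such algorithms were obtained by \citet{BlanchardKramer2016}, \citet{Babii2024} and \citet{HuckerReiss2024}, and \citet{HuckerReissStark2025} compared the prediction risk with that of gradient flow. These results bound the norm of one iterate at a time. If $\beta^*$ lies in the range of $\Gamma$, the known rates are square summable, and convergence almost everywhere follows. For general $\beta^*$, norm convergence gives this only along a subsequence. Another line of work studies the shrinkage factors $1-Q_p(\lambda_j)$ and shows that they can lie far outside $[0,1]$ \citep{ButlerDenham2000,Lingjaerde2000,Kramer2005}.

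Pointwise convergence calls for control of all iterations at once. We therefore study
$$
K_{P,a}=\frac{\sum_j\lambda_j^aw_j\sup_{0\leq p\leq P}Q_p(\lambda_j)^2}{\sum_j\lambda_j^aw_j},\qquad P\leq\infty .
$$
By \eqref{eq:Delta},
$$
\int_0^1\sup_{p\leq P}\Delta_{p,a}(t)\dd t\leq K_{P,a}\int_0^1\Delta_{0,a}(t)\dd t ,
$$
with equality when the $b_j$ have disjoint supports in $t$. Let $\pi_p=(D_{p-1}-D_p)/D_0$ be the share of the explainable variance captured by the $p$th component. Our main result determines when $K_{P,a}$ is bounded independently of the model.

\begin{Proposition}\label{prop:max}
Assume \ref{c:id}.
\begin{enumerate}[label=(\roman*)]
\item $K_{\infty,0}\leq1+12^{-1/2}<4/3$, and $K_{\infty,a}\leq1+36/(1-a)$ for $0<a<1$.
\item For finite $P$,
$$
K_{P,1}\leq26+12\sum_{p=1}^P\pi_p\ln(1/\pi_p)\leq26+12\ln(P+1).
$$
The supremum of $K_{P,1}$ over all models is at least $1+\lfloor\log_2(P+1)\rfloor/4$.
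\item For $a>1$, the supremum of $K_{1,a}$ over all models is infinite.
\end{enumerate}
\end{Proposition}

\begin{Remark}
Only the pairs $(\lambda_j,w_j)$ enter Proposition~\ref{prop:max}. So if $\bm x_p$ are the conjugate gradient iterates for any positive definite system with solution $\bm x$ and orthonormal eigenvectors $\bm u_j$, then
$$
\sum_j\max_p\{\bm u_j^\top(\bm x_p-\bm x)\}^2\leq\tfrac43\|\bm x_0-\bm x\|_2^2,
$$
whatever the dimension and the condition number. We know of no earlier inequality of this kind. The closest general tool is the Menshov--Rademacher inequality for orthogonal series \citep{KashinSaakyan1989}. Since the steps of the algorithm are orthogonal in the prediction norm, it gives $K_{P,1}=O(\ln^2P)$. That order is sharp for general orthogonal series, whereas by (ii) the true order here is $\ln P$.
\end{Remark}

Section~\ref{sec:method} explains the approach and answers the question above. Section~\ref{sec:numerical} gives examples and Section~\ref{sec:discussion} lists what remains open. Conditions and proofs are in the Appendix.

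\section{Method}\label{sec:method}

We index the iterates by $\rho_p=-Q_p'(0)$, the coefficient of $\Gamma\beta^*$ in $\beta_p$. It is the first entry of the vector $\bm H_p^{-1}\bm\alpha_p$ in the explicit formula of \citet{Zhou2020}. Its role as a regularization parameter goes back to \citet{Nemirovskii1986}. The sequence $0=\rho_0,\rho_1,\ldots$ increases strictly up to $p=N$, and it diverges if $N=\infty$ (Lemma~\ref{lem:path}).

Following \citet{HuckerReiss2024}, we join the iterates by straight lines. Let $\beta(\rho)$, $Q(\rho,\lambda)$ and $D(\rho)$ be linear in $\rho$ on each $[\rho_p,\rho_{p+1}]$, with values $\beta_p$, $Q_p(\lambda)$ and $D_p$ at $\rho_p$. If $N<\infty$ they stay constant after $\rho_N$. With a dot for the derivative in $\rho$, we show that
\begin{equation}\label{eq:square}
\int_0^\infty D(\rho)\dd\rho\leq\tfrac12\|\beta^*\|_2^2,
\qquad
\int_0^\infty\rho\,\|\dot\beta(\rho)\|_2^2\dd\rho\leq\tfrac12\|\beta^*\|_2^2 .
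\end{equation}
These are square function estimates. Passing from such estimates to a supremum is a classical device in the summability theory of orthogonal series \citep{Alexits1961}, and here it settles the case $a=0$.

For $0<a\leq1$ we index the iterates by the explained variance $D_0-D_p$. The sequences $p\mapsto Q_p(\lambda_j)$ then become the modes of a string carrying point masses, by the correspondence of Stieltjes and Krein \citep{KacKrein1974}. The new step is Lemma~\ref{lem:peak}. It bounds the peak of each mode by an integral that compares the mode with all modes of higher frequency. At $a=1$ these integrals telescope to the entropy in Proposition~\ref{prop:max}.

Given a sample, let $\widehat\Gamma$ and $\hat r_{XY}$ be the empirical covariance operator and cross-covariance function. The fAPLS estimator $\hat\beta_p$ is obtained by replacing $(\Gamma,\beta^*)$ with $(\widehat\Gamma,\widehat\Gamma^+\hat r_{XY})$, where $+$ denotes the pseudo-inverse. Our inequalities have absolute constants, so they hold for every sample too. We write $\hat\beta(\rho)$ for the interpolated sample path.

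\subsection{Asymptotic properties}

The sets of times on which fAPLS can diverge are exactly the null sets.

\begin{Proposition}\label{prop:ae}
\begin{enumerate}[label=(\roman*)]
\item Under \ref{c:id}, $\|\beta_p(\cdot,t)-\beta^*(\cdot,t)\|_2\to0$ for almost every $t$. At each such $t$ the predictions converge for every predictor curve in $L_2$.
\item Let $\Gamma$ have a continuous kernel and infinite rank, and let $Z\subset[0,1]$ have Lebesgue measure zero. There is a continuous $\beta^*$, lying in the range of every power of $\Gamma$, such that $\limsup_p\Delta_{p,1}(t)=\infty$ for all $t\in Z$.
\end{enumerate}
\end{Proposition}

If $Z$ is not empty, then $\|\beta_p-\beta^*\|_\infty$ is unbounded in (ii). Thus the uniform convergence assumed by \citet{Zhou2020} does not follow from continuity and his range condition.

Next we fix both $s$ and $t$. Let $S(R)=\sum_{\lambda_j>1/R}b_j$ be the approximation by functional principal component regression (FPCR) with threshold $1/R$ and no truncation in $t$.

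\begin{Proposition}\label{prop:equi}
Under \ref{c:id}, for every $R>0$,
\begin{equation}\label{eq:block}
\Big\|\sup_{R\leq\rho\leq2R}|\beta(\rho)-S(R)|\Big\|_2\leq17\,\|R\Gamma e^{-R\Gamma}\beta^*\|_2,
\end{equation}
the supremum being taken at each $(s,t)$. Consequently, for almost every $(s,t)$,
$$
\lim_{p\to\infty}\beta_p(s,t)=\beta^*(s,t)
\quad\text{if and only if}\quad
\lim_{k\to\infty}S(2^k)(s,t)=\beta^*(s,t).
$$
Both limits hold almost everywhere if $\sum_jw_j\{\ln\ln(3+1/\lambda_j)\}^2<\infty$.
\end{Proposition}

Taking $\beta^*$ constant in $t$ gives the same result for APLS with a scalar response. Our last result concerns the estimator.

\begin{Proposition}\label{prop:sample}
Let $\zeta=\hat r_{XY}-\widehat\Gamma\beta^*$. There is an absolute constant $C$ such that, for every sample and all $0<A\leq B$,
\begin{equation}\label{eq:sample}
\int_0^1\sup_{A\leq\rho\leq B}\|\{\hat\beta(\rho)-\beta^*\}(\cdot,t)\|_2^2\dd t
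\leq C\big\{\|e^{-A\widehat\Gamma/2}\beta^*\|_2^2+\|(\widehat\Gamma+B^{-1})^{-1}\zeta\|_2^2\big\}.
\end{equation}
Under \ref{c:id} and \ref{c:mom}, this is $o_p(1)$ whenever $A\to\infty$ and $B=o(n^{1/2})$. It is $O_p(n^{-1/2})$ if $\beta^*$ lies in the range of $\Gamma$ and $A\asymp B\asymp n^{1/4}$.
\end{Proposition}

The supremum in \eqref{eq:sample} is inside the integral. Hence one may run fAPLS once and pick a different point of the path at each $t$, by any data-driven rule that keeps $\rho$ in $[A,B]$. No condition on the smallest eigenvalue of $\bm H_p$ is needed.

\section{Examples}\label{sec:numerical}

\subsection{A short-lived effect}\label{sec:two}

Let $\Gamma$ have eigenvalues $1$ and $\delta<1/3$, with unit eigenfunctions $\phi_1$ and $\phi_2$, and let
$$
\beta^*(s,t)=\phi_1(s)1(t\leq\delta^3)+\phi_2(s).
$$
Then $w_1=\delta^3$, $w_2=1$ and $Q_1(\lambda)=1-\lambda(1+\delta)/(2\delta)$, so
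\begin{equation}\label{eq:two}
K_{1,a}=K_{\infty,a}=\frac{\delta^a+\delta(1-\delta)^2/4}{\delta^a+\delta^3}.
\end{equation}
For $\delta=0.1$ the first component lowers the integrated prediction error from $0.101$ to $0.0405$. At times $t\leq0.001$ it raises the prediction error from $1.1$ to about $20.3$. Table~\ref{tab:two} shows that the shrinkage factor is unbounded as $\delta\to0$, while $K_{\infty,0}$ stays near one.

\begin{table}[ht]
\centering
\caption{The first shrinkage factor and values of \eqref{eq:two}.}\label{tab:two}
\begin{tabular}{l|rrrr}
\hline
$\delta$ & $1-Q_1(1)$ & $K_{\infty,0}$ & $K_{\infty,1}$ & $K_{\infty,2}$\\
\hline
0.1 & 5.5 & 1.0192 & 1.1906 & 2.75\\
0.01 & 50.5 & 1.0024 & 1.2449 & 25.25\\
0.001 & 500.5 & 1.0002 & 1.2495 & 250.25\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with principal components}

If $X$ is Brownian motion, the eigenfunctions are $\sqrt2\sin\{(j-1/2)\pi s\}$ and FPCR is a Fourier partial sum in $s$. Fourier series of $L_2$ functions converge almost everywhere \citep{Carleson1966}. By Proposition~\ref{prop:equi}, $\beta_p(s,t)\to\beta^*(s,t)$ almost everywhere for every $\beta^*\in L_2$.

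For other predictors fAPLS can converge where FPCR does not. By Menshov's theorem \citep[see][]{KashinSaakyan1989}, there are an orthonormal system $(\phi_j)$ on $[0,1]$ and numbers $c_j$ with $\sum_jc_j^2\ln j<\infty$ such that $\sum_jc_j\phi_j$ diverges almost everywhere. Give $\phi_j$ the eigenvalue $j^{-2}$ and let $\beta^*(s,t)$ be the $L_2$ sum of $\sum_jc_j\phi_j(s)$. Then FPCR diverges almost everywhere, while fAPLS converges almost everywhere by the last part of Proposition~\ref{prop:equi}. The same proposition rules out the reverse situation.

\section{Conclusion \& discussion}\label{sec:discussion}

Sharing one polynomial across all response times can destroy convergence on any null set, and on no larger set. The reason is that large shrinkage factors carry little total weight, even when each direction is examined at its worst iteration.

Some questions remain. We have not found the best constant for $K_{\infty,0}$, which lies between $1.019$ and $1.289$, or the best coefficient of $\ln P$ for $K_{P,1}$. Proposition~\ref{prop:ae} concerns the population approximations and Proposition~\ref{prop:sample} is integrated over $t$, so we do not claim that the estimator converges almost surely at almost every $t$ as $n$ grows. Finally, all statements assume exact arithmetic.

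\appendix
\section{Appendix}
\renewcommand{\theLemma}{A.\arabic{Lemma}}

We use two conditions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c:id} $\E\|X\|_2^2<\infty$, and $\beta^*\in L_2([0,1]^2)$ is non-zero and orthogonal to the null space of $\Gamma$.
\item\label{c:mom} The pairs $(X_i,Y_i)$, $i\leq n$, are independent copies of $(X,Y)$, and $\E\|X\|_2^4+\E\|\varepsilon\|_2^4<\infty$.
\end{enumerate}
The first only removes the part of $\beta^*$ that has no effect on $Y$. The second makes $\|\zeta\|_2$ and the operator norm $\|\widehat\Gamma-\Gamma\|$ both $O_p(n^{-1/2})$, since $\zeta$ is the empirical cross-covariance of $X$ and $\varepsilon$.

Write $[f]=\sum_jw_jf(\lambda_j)$ and $W=[1]=\|\beta^*\|_2^2$. For $p\leq N$, $Q_p$ minimizes $[\lambda Q^2]$ among polynomials of degree at most $p$ with $Q(0)=1$. The normal equations are $[\lambda^2Q_pq]=0$ for $\deg q<p$. So the $Q_p$ are the orthogonal polynomials for the weights $\lambda_j^2w_j$. In particular $Q_p$ has $p$ simple zeros in $(0,\lambda_1]$, and the zeros of consecutive polynomials interlace. Applying the normal equations to $\{q-q(0)Q_p\}/\lambda$ gives
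\begin{equation}\label{eq:repr}
[\lambda Q_pq]=q(0)D_p\qquad(\deg q\leq p).
\end{equation}
For $p<N$ put
$$
\ell_p=D_p-D_{p+1},\qquad m_p=1/[\lambda^2Q_p^2],\qquad M_p=m_0+\cdots+m_p .
$$
We abbreviate $Q(\rho,\cdot)$ to $Q$. The two differential identities in the next proof are continuous forms of Theorems 6:1 and 6:3 of \citet{HestenesStiefel1952}.

\begin{Lemma}\label{lem:path}
\begin{enumerate}[label=(\alph*)]
\item For $p<N$ we have $\ell_p>0$, $\rho_{p+1}-\rho_p=\ell_pM_p$, $\rho_p\geq p/\lambda_1$ and
\begin{equation}\label{eq:rec}
Q_p-Q_{p+1}=\ell_p\lambda\sum_{k=0}^pm_kQ_k .
\end{equation}
\item We have $[\lambda Q^2]\leq D(\rho)$, and $[\dot Q^2]=1/M_p$ on $(\rho_p,\rho_{p+1})$. Both bounds in \eqref{eq:square} hold.
\item Let $z_j\leq\infty$ be the first zero of $\rho\mapsto Q(\rho,\lambda_j)$. Up to $z_j$ this function is non-increasing and lies between $(1-\rho\lambda_j)_+$ and $1$. In particular $z_j\geq1/\lambda_j$.
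\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
(a) Expand $(Q_p-Q_{p+1})/\lambda$ in the orthogonal basis $Q_0,\ldots,Q_p$. By \eqref{eq:repr}, the coefficient of $Q_k$ is $m_k[\lambda(Q_p-Q_{p+1})Q_k]=m_k\ell_p$. This is \eqref{eq:rec}. We have $\ell_p\geq0$ by minimality, and $\ell_p\neq0$ because $Q_{p+1}\neq Q_p$. Differentiating at $\lambda=0$ gives the increment of $\rho_p$. Also, $\rho_p$ is the sum of the reciprocal zeros of $Q_p$, so $\rho_p\geq p/\lambda_1$.

(b) The first claim follows from convexity. On $(\rho_p,\rho_{p+1})$, part (a) gives
$$
\dot Q=-\lambda V_p,\qquad V_p=M_p^{-1}\sum_{k\leq p}m_kQ_k .
$$
Orthogonality and \eqref{eq:repr}, with $V_p(0)=1$, yield
$$
[\dot Q^2]=1/M_p=-\dot D,\qquad
\frac{\rm d}{{\rm d}\rho}[Q^2]=-2[\lambda QV_p]=-2D .
$$
Since $[Q^2]$ starts at $W$ and is non-negative, $\int_0^\infty D\leq W/2$. Moreover $\|\dot\beta\|_2^2=[\dot Q^2]$, and $\int_0^R\rho[\dot Q^2]\dd\rho=\int_0^RD-RD(R)\leq W/2$ for every $R$.

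(c) If $\rho_p<z_j$, then $Q_0,\ldots,Q_p$ are positive at $\lambda_j$, and so is their convex combination $V_p$. Hence $Q(\cdot,\lambda_j)$ is non-increasing up to $z_j$. It follows that $V_p(\lambda_j)\leq1$ for such $p$, so $\dot Q(\rho,\lambda_j)\geq-\lambda_j$ up to $z_j$.
\end{proof}

The next lemma uses the idea of dividing out the smallest zero, due to \citet{Nemirovskii1986}. Part (a) is a variant of Proposition~4.6 and Lemma~4.7 of \citet{HuckerReiss2024}.

\begin{Lemma}\label{lem:zero}
For every $R>0$:
\begin{enumerate}[label=(\alph*)]
\item $D(R)\leq[\lambda e^{-R\lambda}]$;
\item both $[Q(R,\lambda)^21(\lambda>1/R)]$ and, for almost every $\rho>R$, $R^2\|\dot\beta(\rho)\|_2^2$ are at most $61[(R\lambda)^2e^{-2R\lambda}]$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
If $N<\infty$ and $R\geq\rho_N$, the quantities to be bounded vanish. Otherwise $Q=Q(R,\cdot)=(1-c)Q_p+cQ_{p+1}$ with $p<N$ and $0<c\leq1$. This polynomial has $p+1$ positive zeros. Indeed, for $c<1$, interlacing shows that its signs at the zeros of $Q_{p+1}$ and at $+\infty$ alternate. Call the zeros $\theta=\theta_0<\cdots<\theta_p$. Then $\sum_i1/\theta_i=R$. Put
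$$
q=\frac{Q}{1-\lambda/\theta}=\prod_{i\geq1}(1-\lambda/\theta_i).
$$

By \eqref{eq:repr}, $D(R)=[\lambda Qq]$. We have $Qq\leq0$ for $\lambda\geq\theta$, and $Qq\leq Q\leq e^{-R\lambda}$ on $[0,\theta]$. This proves (a).

The polynomials $q$ and $Q_p$ have degree $p$ and leading coefficients of the same sign. Therefore
$$
[\lambda^2q^2(1-\lambda/\theta)]=(1-c)[\lambda^2Q_pq]\geq0 ,
$$
which implies $[\lambda^2q^21(\lambda>5\theta/4)]\leq4[\lambda^2q^21(\lambda\leq\theta)]$. Since $|1-v|\leq e^{-v}$ on $[0,5/4]$, we have $|q|\leq e^{5/4}e^{-R\lambda}$ for $\lambda\leq5\theta/4$. Hence
$$
[\lambda^2q^2]\leq5e^{5/2}[\lambda^2e^{-2R\lambda}]\leq61[\lambda^2e^{-2R\lambda}].
$$
For $\lambda>1/R$ we have $|1-\lambda/\theta|\leq\max(1,\lambda/\theta)\leq R\lambda$, so $|Q|\leq R\lambda|q|$. This gives the first bound in (b).

For the second, write $q=\sum_{k\leq p}c_kQ_k$, where $\sum_kc_k=q(0)=1$. By Cauchy--Schwarz, $1\leq M_p\sum_kc_k^2/m_k=M_p[\lambda^2q^2]$. As $M_p$ increases with $p$, Lemma~\ref{lem:path}(b) gives $\|\dot\beta(\rho)\|_2^2\leq1/M_p\leq[\lambda^2q^2]$ for almost every $\rho>R$.
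\end{proof}

We now set up the string, assuming $N<\infty$. Let $L=D_0$ and place nodes at $x_p=D_0-D_p$, so that $0=x_0<\cdots<x_N=L$. Let $\mathcal H$ consist of the absolutely continuous $f$ on $[0,L]$ with $f'\in L_2$ and $f(L)=0$. Define its inner product and a mass form by
$$
\langle f,g\rangle=\int_0^Lf'g',\qquad \mathfrak m(f,g)=\sum_{p<N}m_pf(x_p)g(x_p).
$$
Let $F_j\in\mathcal H$ be linear between nodes, with $F_j(x_p)=(\lambda_jw_j)^{1/2}Q_p(\lambda_j)$. By \eqref{eq:rec},
\begin{equation}\label{eq:slope}
F_j'=-\lambda_j\sum_{k\leq p}m_kF_j(x_k)\quad\text{on }(x_p,x_{p+1}).
\end{equation}
Equivalently, $\langle F_j,f\rangle=\lambda_j\mathfrak m(F_j,f)$ for all $f\in\mathcal H$.

The $N\times N$ matrix with $(j,p)$ entry $(\lambda_jm_p)^{1/2}F_j(x_p)$ has orthonormal columns, by orthogonality of the $Q_p$. So its rows are orthonormal, which says that the $F_j$ are orthonormal in $\mathcal H$. They thus span the functions that are linear between nodes. The orthogonal complement $\mathcal H_0$ consists of the functions vanishing at every node.

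Evaluation at $x\in[x_p,x_{p+1}]$ has squared norm $L-x$ on $\mathcal H$ and squared norm
$$
T_0(x)=(x-x_p)(x_{p+1}-x)/\ell_p
$$
on $\mathcal H_0$. For $\Lambda>0$, let $\mathcal H(\Lambda)=\mathcal H_0\oplus{\rm span}\{F_k:\lambda_k\geq\Lambda\}$. On this space the squared norm of evaluation is
$$
T(x,\Lambda)=T_0(x)+\sum_{\lambda_k\geq\Lambda}F_k(x)^2\leq L ,
$$
and every unit vector $f$ satisfies $\mathfrak m(f,f)\leq1/\Lambda$.

\begin{Lemma}\label{lem:peak}
Let $P\leq N<\infty$, let $h_j=\max_{p\leq P}|F_j(x_p)|$, and let $y_j$ be the first zero of $F_j$. For $\kappa\geq1$,
$$
h_j^2\leq F_j(0)^2+F_j(x_P)^2+3(1+\sqrt\kappa)^2\int_0^{x_P}\frac{F_j(x)^2\,1(x\geq y_j)}{T(x,\lambda_j/\kappa)}\dd x .
$$
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
We may assume that $h_j$ exceeds $|F_j(0)|$ and $|F_j(x_P)|$. It is then attained at a node $v\in(0,x_P)$. By \eqref{eq:slope}, $F_j$ decreases until its first zero, so $y_j<v$. Let $u$ be the last zero before $v$ and put $d=v-u$. Choose $F=\pm F_j$ positive on $(u,v]$.

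By \eqref{eq:slope}, the slope of $F$ drops by $\lambda_jm_kF(x_k)$ at $x_k$. So $F$ is concave on $[u,v]$, and
$$
\int_u^vF^2\geq h_j^2d/3,\qquad F'(u+)\geq h_j/d .
$$
Also $F'(v+)\leq0$, since $v$ is a maximum. Adding the drops in slope gives
$$
h_j/d\leq\lambda_j\sum_{x_k\in(u,v]}m_kF(x_k)\leq\lambda_jh_j\sum_{x_k\in(u,v]}m_k .
$$
The nodes in $(u,v]$ therefore carry mass at least $1/(\lambda_jd)$.

Let $f$ be a unit vector of $\mathcal H(\lambda_j/\kappa)$. Since $\mathfrak m(f,f)\leq\kappa/\lambda_j$, one of these nodes has $f(x_k)^2\leq\kappa d$. By Cauchy--Schwarz, $f$ varies by at most $\sqrt d$ on $[u,v]$. Hence $T(x,\lambda_j/\kappa)\leq(1+\sqrt\kappa)^2d$ on $[u,v]$. Combining this with the lower bound on $\int_u^vF^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
\emph{The case $a=0$.} The function $D$ is non-increasing and integrable, and $\lambda_jw_jQ(\rho,\lambda_j)^2\leq D(\rho)$. Thus
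\begin{equation}\label{eq:coord}
Q(\rho,\lambda_j)\to0\quad\text{as }\rho\to\infty,\text{ for each }j.
\end{equation}
If $z_j<\infty$, then $Q=Q(\cdot,\lambda_j)$ vanishes at both ends of $[z_j,\infty)$, and $\rho\lambda_j\geq1$ there. So
$$
\sup_{\rho\geq z_j}Q^2\leq\int_{z_j}^\infty|Q\dot Q|\dd\rho\leq\int_{z_j}^\infty(\lambda_jQ^2)^{1/2}(\rho\dot Q^2)^{1/2}\dd\rho .
$$
For every $j$, Lemma~\ref{lem:path}(c) gives $\int_0^{z_j}\lambda_jQ^2\dd\rho\geq1/3$. Multiply the last display by $w_j$, sum, and use Cauchy--Schwarz with Lemma~\ref{lem:path}(b):
$$
\sum_{j:\,z_j<\infty}w_j\sup_{\rho\geq z_j}Q(\rho,\lambda_j)^2\leq(W/2-W/3)^{1/2}(W/2)^{1/2}=12^{-1/2}W .
$$
Before $z_j$ we have $Q^2\leq1$. Hence $K_{\infty,0}\leq1+12^{-1/2}$.

\emph{Reduction to finite $N$.} For the other upper bounds it suffices to take $P\leq N<\infty$. Indeed, if $N=\infty$, fix a finite $P$ and keep only the first $N'$ pairs $(\lambda_j,w_j)$. As $N'\to\infty$ the moments $[\lambda^k]$ converge. So do $Q_p$ and $D_p$ for $p\leq P$, because the limiting normal equations are non-singular. The bounds pass to the limit by Fatou's lemma, and then to $P=\infty$ by monotone convergence.

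\emph{The case $0<a<1$.} Use Lemma~\ref{lem:peak} with $P=N$ and $\kappa=2$. Since $F_j(x_N)=0$ and $3(1+\sqrt2)^2<18$,
$$
[\lambda^a]K_{\infty,a}=\sum_j\lambda_j^{a-1}h_j^2\leq[\lambda^a]+18\int_0^L\sum_{j:\,y_j\leq x}\frac{\lambda_j^{a-1}F_j(x)^2}{T(x,\lambda_j/2)}\dd x .
$$
For $0<x<L$ define $\rho(x)$ by $D\{\rho(x)\}=L-x$. Then $F_j(x)=(\lambda_jw_j)^{1/2}Q(\rho(x),\lambda_j)$, so $y_j\leq x$ forces $\lambda_j\geq1/\rho(x)$ by Lemma~\ref{lem:path}(c).

Split the inner sum into blocks $\Lambda\leq\lambda_j<2\Lambda$, where $\Lambda=2^k/\rho(x)$ and $k\geq0$. Within a block, each denominator is at least the sum of $F_j(x)^2$ over the block. So the block contributes at most $\Lambda^{a-1}$, and the inner sum is at most
$$
\rho(x)^{1-a}/(1-2^{a-1})\leq2\rho(x)^{1-a}/(1-a).
$$
The set $\{x:\rho(x)>R\}$ has length $D(R)$. By Lemma~\ref{lem:zero}(a),
$$
\int_0^L\rho(x)^{1-a}\dd x=(1-a)\int_0^\infty R^{-a}D(R)\dd R
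\leq[\lambda^a]\int_0^\infty v^{1-a}e^{-v}\dd v\leq[\lambda^a].
$$
This completes (i).

\emph{The upper bound for $a=1$.} Use Lemma~\ref{lem:peak} with $\kappa=1$. The first two terms sum over $j$ to $D_0+D_P\leq2L$. Starting from $T_0(x)$, the sequence $T(x,\lambda_j)$ has increments $F_j(x)^2$ and never exceeds $L$. The inequality $1-1/v\leq\ln v$ gives
$$
\sum_j\frac{F_j(x)^2}{T(x,\lambda_j)}\leq\ln\frac{L}{T_0(x)} .
$$
Since $\int_0^1\ln\{v(1-v)\}\dd v=-2$, the right side integrates over $[x_{p-1},x_p]$ to $L\pi_p\{2+\ln(1/\pi_p)\}$. Summing over $p\leq P$ and dividing by $L$ gives the entropy bound. The entropy sum is at most $\ln(P+1)$ because $\sum_p\pi_p\leq1$.

\emph{The lower bound for $a=1$.} We first show that any string comes from a model. Let $N=2^r$ with $r=\lfloor\log_2(P+1)\rfloor$. Take $L=1$, $x_p=p/N$ and any positive masses $m_p$. Diagonalize $\mathfrak m$ on the functions in $\mathcal H$ that are linear between nodes. This gives an orthonormal basis $F_j$ and numbers $\lambda_j>0$ satisfying \eqref{eq:slope}.

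It follows that $F_j(x_p)=F_j(0)\tilde Q_p(\lambda_j)$, where $\tilde Q_p$ is the polynomial of degree $p$ generated by \eqref{eq:rec} from $\tilde Q_0=1$, with $\ell_p=1/N$. In particular $F_j(0)\neq0$ and the $\lambda_j$ are distinct. Take a model with these eigenvalues and with $w_j=F_j(0)^2/\lambda_j$. The matrix $\{(\lambda_jm_p)^{1/2}F_j(x_p)\}$ has orthonormal rows, hence orthonormal columns. So $\tilde Q_0,\ldots,\tilde Q_{N-1}$ are orthogonal for the weights $\lambda_j^2w_j$. As $\tilde Q_p(0)=1$, they are the polynomials $Q_p$ of this model. Since $[\lambda]=\sum_jF_j(0)^2=L=1$ and $P\geq N-1$,
$$
K_{P,1}=\sum_j\|F_j\|_\infty^2 .
$$

Now list the nodes other than $1$ in dyadic order, $u_1,u_2,\ldots=0,\frac12,\frac14,\frac34,\frac18,\ldots$, and give $u_k$ the mass $\delta^k$, where $0<\delta<1$. Let $G_1(x)=1-x$. For $k\geq2$, let $G_k$ be the tent of unit norm on the dyadic interval with midpoint $u_k$. The $G_k$ are orthonormal, their derivatives being Haar functions. The span of $G_k,\ldots,G_N$ consists of the piecewise linear functions vanishing at $u_1,\ldots,u_{k-1}$. On this span, $\mathfrak m(f,f)\leq N\delta^k\langle f,f\rangle$.

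Let $F_{(k)}$ be the mode with the $k$th largest value of $\mathfrak m(F_j,F_j)=1/\lambda_j$. The Courant--Fischer principle gives
$$
\delta^iF_{(k)}(u_i)^2\leq\mathfrak m(F_{(k)},F_{(k)})\leq N\delta^k .
$$
Thus $F_{(k)}(u_i)\to0$ for $i<k$ as $\delta\to0$. Every limit point of $(F_{(1)},\ldots,F_{(N)})$ is therefore an orthonormal basis whose $k$th member lies in the span of $G_k,\ldots,G_N$. By backward induction that member is $\pm G_k$. Each of the $r$ dyadic levels $l=0,\ldots,r-1$ has $2^l$ tents of squared height $2^{-l}/4$. Hence $K_{P,1}\to1+r/4$, proving (ii).

\emph{The case $a>1$.} Let $\delta\to0$ in \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ae}]
(i) By Proposition~\ref{prop:max}, $\sum_j\sup_pQ_p(\lambda_j)^2\|b_j(\cdot,t)\|_2^2$ is integrable, hence finite for almost every $t$. At such $t$, \eqref{eq:coord} and dominated convergence in \eqref{eq:Delta} give $\Delta_{p,0}(t)\to0$. The claim on predictions follows by Cauchy--Schwarz.

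(ii) We choose distinct positive eigenvalues $\nu_i$ of $\Gamma$, with continuous unit eigenfunctions $\phi_i$, and continuous functions $g_i:[0,1]\to[0,1]$. Then we set
$$
\beta^*(s,t)=\sum_ic_i\phi_i(s)g_i(t),\qquad c_i=2^{-i}e^{-1/\nu_i}/\|\phi_i\|_\infty .
$$
The series converges uniformly, also after its terms are divided by any fixed power of $\nu_i$. So $\beta^*$ is continuous and lies in the range of every power of $\Gamma$.

\emph{Eigenvalues.} Put $\Pi_p(\lambda)=\prod_{i\leq p}(1-\lambda/\nu_i)$. At stage $k$, let $\nu_{2k}$ be any unused eigenvalue. Then take an unused $\nu_{2k-1}$ so small that
$$
\nu_{2k}c_{2k}^2\Pi_{2k-1}(\nu_{2k})^2\geq4k .
$$

\emph{Weights.} The polynomials $Q_p$ depend on the $g_i$ only through $\omega_i=c_i^2\|g_i\|_2^2$. Comparing $Q_p$ with $\Pi_p$ in the minimization gives
$$
\sum_{i\leq p}\nu_i\omega_iQ_p(\nu_i)^2\leq D_p\leq\max_{0\leq\lambda\leq\|\Gamma\|}\{\lambda\Pi_p(\lambda)^2\}\sum_{i>p}\omega_i .
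$$
The polynomial $Q_p-\Pi_p$ has degree at most $p$, vanishes at $0$, and equals $Q_p(\nu_i)$ at $\nu_i$ for $i\leq p$. By Lagrange interpolation there is $\eta_p>0$, depending only on the eigenvalues and on $\omega_1,\ldots,\omega_p>0$, such that
$$
\sum_{i>p}\omega_i\leq\eta_p\quad\text{implies}\quad|Q_p(\nu_{p+1})|\geq|\Pi_p(\nu_{p+1})|/2 .
$$
Choose recursively $0<\omega_i<\min(c_i^2,2^{-i}\eta_1,\ldots,2^{-i}\eta_{i-1})$. The last inequality then holds for every $p$.

\emph{Time profiles.} Since $Z$ is null, there is a sequence of closed intervals in $[0,1]$, of total length below $\omega_2/c_2^2$, covering each point of $Z$ infinitely often. The tail sums of the lengths tend to zero. So we can cut the sequence into consecutive finite groups whose unions $U_k$ have measure below $\omega_{2k}/c_{2k}^2$. This ratio is less than one. Hence there is a continuous $g_{2k}$ with values in $[0,1]$, equal to one on $U_k$, with $\|g_{2k}\|_2^2=\omega_{2k}/c_{2k}^2$. For odd $i$, let $g_i$ be the constant $\omega_i^{1/2}/c_i$.

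For $t\in U_k$ we obtain
$$
\Delta_{2k-1,1}(t)\geq\nu_{2k}c_{2k}^2Q_{2k-1}(\nu_{2k})^2\geq k,
$$
and each $t\in Z$ lies in infinitely many $U_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equi}]
Put $\sigma_R^2=[(R\lambda)^2e^{-2R\lambda}]=\|R\Gamma e^{-R\Gamma}\beta^*\|_2^2$. For $\lambda_j\leq1/R$, Lemma~\ref{lem:path}(c) gives $0\leq1-Q(R,\lambda_j)\leq R\lambda_j$. With Lemma~\ref{lem:zero}(b),
$$
\|\beta(R)-S(R)\|_2^2=[(1-Q)^21(\lambda\leq1/R)]+[Q^21(\lambda>1/R)]\leq(e^2+61)\sigma_R^2 .
$$
At each $(s,t)$, the supremum in \eqref{eq:block} is at most $|\beta(R)-S(R)|+\int_R^{2R}|\dot\beta|\dd\rho$. By Minkowski's inequality and Lemma~\ref{lem:zero}(b), the last term has norm at most $61^{1/2}\sigma_R$. This proves \eqref{eq:block}, as $(e^2+61)^{1/2}+61^{1/2}<17$.

The sum $\sum_k(2^k\lambda)^2e^{-2^{k+1}\lambda}$ is bounded uniformly in $\lambda>0$, so $\sum_k\sigma_{2^k}^2<\infty$. Therefore
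$$
\sup_{2^k\leq\rho\leq2^{k+1}}|\beta(\rho)-S(2^k)|\to0\quad\text{almost everywhere.}
$$
A polygonal path converges exactly when its vertices do, which gives the equivalence.

The Menshov--Rademacher theorem states that an orthogonal series $\sum_kf_k$ converges almost everywhere if $\sum_k\|f_k\|_2^2\ln^2(k+1)<\infty$ \citep{KashinSaakyan1989}. Apply it to $f_k=S(2^k)-S(2^{k-1})$, $k\geq1$. Each $b_j$ in $f_k$ has $k\leq1+\log_2(1/\lambda_j)$, so the stated condition suffices. The limit is $\beta^*$, because $S(2^k)\to\beta^*$ in $L_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Below, $C$ denotes absolute constants. Let $\tilde\beta=\widehat\Gamma^+\hat r_{XY}=\widehat\Gamma^+\widehat\Gamma\beta^*+\widehat\Gamma^+\zeta$ and $\hat S(R)=1(\widehat\Gamma>1/R)\tilde\beta$. Cover $[A,B]$ by the intervals $[R,2R]$ with $R\in\mathcal R=\{2^kA:k\geq0,\ 2^kA\leq B\}$. Apply \eqref{eq:block} to $(\widehat\Gamma,\tilde\beta)$, noting that it is trivial if $\tilde\beta=0$. The left side of \eqref{eq:sample} is then at most
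$$
2\cdot17^2\sum_{R\in\mathcal R}\|R\widehat\Gamma e^{-R\widehat\Gamma}\tilde\beta\|_2^2
+2\int_0^1\max_{R\in\mathcal R}\|\{\hat S(R)-\beta^*\}(\cdot,t)\|_2^2\dd t .
$$

For the first term, use
$$
\sum_{R\in\mathcal R}(R\lambda)^2e^{-2R\lambda}\leq C\min\{e^{-A\lambda},(B\lambda)^2\}
$$
on each of the two parts of $\tilde\beta$. Since $\min(\lambda^{-1},B)\leq2/(\lambda+B^{-1})$, this gives a bound of the required form.

For the second term,
$$
\hat S(R)-\beta^*=-1(\widehat\Gamma\leq1/R)\beta^*+1(\widehat\Gamma>1/R)\widehat\Gamma^+\zeta .
$$
At each $t$ the two parts are orthogonal. The norm of the first is largest at $R=A$ and that of the second at $R=B$. The integral is thus at most
$$
\|1(\widehat\Gamma\leq1/A)\beta^*\|_2^2+\|1(\widehat\Gamma>1/B)\widehat\Gamma^+\zeta\|_2^2
\leq e\|e^{-A\widehat\Gamma/2}\beta^*\|_2^2+4\|(\widehat\Gamma+B^{-1})^{-1}\zeta\|_2^2 .
$$
This proves \eqref{eq:sample}.

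Under \ref{c:mom}, the term involving $\zeta$ is at most $B^2\|\zeta\|_2^2=O_p(B^2/n)$. For any fixed $A_0\leq A$,
$$
\|e^{-A\widehat\Gamma/2}\beta^*\|_2\leq\|e^{-A_0\widehat\Gamma/2}\beta^*\|_2=\|e^{-A_0\Gamma/2}\beta^*\|_2+o_p(1),
$$
and the last norm tends to zero as $A_0\to\infty$ by \ref{c:id}. This gives consistency. Finally, if $\beta^*=\Gamma f$, then $\|e^{-A\widehat\Gamma/2}\beta^*\|_2\leq(A^{-1}+\|\widehat\Gamma-\Gamma\|)\|f\|_2$, which gives the rate.
\end{proof}

\end{document}
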